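\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{asu}{A}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nl}{n_{\mathrm{loc}}}
\newcommand{\nb}{n_{\mathrm{blind}}}

\begin{document}

\begin{center}
\textbf{\Large High Dimensional Classification of Spatial Data\\[3pt] with and without the Site Locations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Spatial versions of linear discriminant analysis (LDA) use the locations of the voxels, whereas general purpose classifiers see only a vector of features. We determine when the locations reduce the number of training images needed. The two classes are Gaussian at $p$ sites in $\R^d$, $d\ge2$. Their means differ at no more than $s$ sites, and their common covariance is Mat\'ern with smoothness $\nu$ and a fixed positive nugget. The goal is to come within a fixed tolerance of the Bayes error for every configuration of sites.

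With the locations, $O(s\log(ep/s))$ images suffice. For $s=\lfloor p^\alpha\rfloor$, $0<\alpha<1$, we prove that this order suffices without the locations, at every tolerance, if and only if $2\nu+d<3$. Otherwise a power of $p$ is lost at small tolerances. When $4\nu+d>5$ and $s$ exceeds a constant, the sample size without locations is of exact order $p$, so sparsity brings no saving. For the exponential covariance in three dimensions, which has been fitted to Alzheimer's disease images, it is of order $p$ up to a logarithm. Below these sample sizes there are designs on which every classifier without locations is close to random guessing, while the Bayes error is close to zero. When $2\nu+d\ge3$ and $4\nu+d<5$, we prove a polynomial loss but do not determine its exact exponent.
\end{abstract}

\section{Introduction}

A brain image has far more voxels than a study has subjects, and the voxels are strongly dependent. Each voxel, however, has a known position. Li, Zhang and Maiti \cite{LZM} used this to separate patients with Alzheimer's disease from healthy subjects. They modeled the covariance by a Mat\'ern function of distance, took the mean difference to be sparse, and plugged penalized likelihood estimates into LDA. In their conclusion they express the expectation that location information makes such a rule more efficient than other sparse LDA methods. This paper asks whether that is true, and how large the gain can be.

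We first recall the setting. The classes are $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\R^p$, with equal prior probabilities. There are $n\ge1$ independent training observations from each class. For a rule $\hat\delta$, let $W(\hat\delta)$ be the probability of misclassifying a new observation, averaged over the training data. With $\Delta=\mu_1-\mu_2$, the Bayes rule is linear with direction $\Sigma^{-1}\Delta$, and its error is
\[
W_{OPT}=\Phi\big(-\sqrt{C_p}/2\big),\qquad C_p=\Delta^T\Sigma^{-1}\Delta .
\]

Classical LDA breaks down when $p/n\to\infty$ \cite{BL}, and many remedies have been developed. One group of methods assumes that $\Delta$ is sparse, and either ignores the correlations \cite{FF} or thresholds the sample covariance \cite{SWDW}. A second group assumes that $\Sigma^{-1}\Delta$ is sparse \cite{CL,FFT,MZY}; minimax rates for that model are given in \cite{CZ}. None of these methods uses the locations. We call a rule \emph{blind} if it does not use them.

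The existing theory does not separate blind rules from spatial ones. The results of \cite{LZM} assume that the eigenvalues of $\Sigma$ are bounded and that the correlations decay. Under conditions of this kind, blind rules are already asymptotically optimal \cite{SWDW}. Those conditions do not describe the application in \cite{LZM}, where the fitted range is $61.66$ on a grid of $18\times22\times18$ voxels. Even for long ranges there is a reason to doubt that locations matter. By the screening effect \cite{Stein}, a voxel is often predicted well by a few others, and these could be found from the data. Chen and Sanz-Alonso \cite{CS} use screening to estimate ill-conditioned precision matrices from polylogarithmically many samples, for homogeneously scattered sites.

In this article we show that the answer, in the worst case over the sites, depends on the sign of $2\nu+d-3$.
\begin{itemize}
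\item If $2\nu+d>3$, blind rules need polynomially many images in $p$ even when $s$ is a large constant, while $O(\log p)$ images suffice with locations. If $4\nu+d\ge5$, the lower bound matches the general upper bound $O(p)$, up to a logarithm in the case of equality.
\item If $2\nu+d=3$, which is the exponential covariance in the plane, a polynomial gap appears when $s$ grows like a power of $p$.
\item If $2\nu+d<3$, a blind rule succeeds with $O(s\log(ep/s))$ images.
\end{itemize}
The lower bounds hold for all blind rules, linear or not, with no limit on computation. They hold even if the rule is told the two mean vectors, the covariance parameters and the unordered set of sites.

The closest results in spirit are the lower bounds for rotation invariant and permutation invariant learning algorithms in \cite{Ng,LZA}. In those works the difficulty comes from the labeling function. Here the class means may be known, and the difficulty comes entirely from a standard model for the noise. Our examples use the fact that averages of a rough field over a hypersurface can have a normal derivative, which goes back to McKean \cite{McK}. Fefferman, Israel and Luli \cite{FIL} used nearly collinear points to show that Sobolev interpolants cannot always be computed from boundedly many values. Our positive result uses a nearly contractive form of the theorem that truncation is bounded on Sobolev spaces of order below $3/2$ \cite{BM,Osw}.

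Section \ref{sec:loc} gives the model and the benchmark with locations. Section \ref{sec:blind} states the main results. Section \ref{sec:app} specializes them to images in two and three dimensions, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material.

\section{Classification using the locations}\label{sec:loc}

\subsection{Spatial models}

\begin{asu}
The design $x=(x_1,\dots,x_p)$ is an ordered list of distinct points of $\R^d$, $d\ge2$. It is otherwise arbitrary.
\end{asu}

\begin{asu}
The covariance matrix is $\Sigma_{jk}=\sigma^2K\{(x_j-x_k)/r\}+\tau^2 1\{j=k\}$, where
\[
K(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}|z|^\nu K_\nu(|z|)
\]
is the Mat\'ern correlation function. The parameters $\nu,\sigma,r,\tau$ are positive, fixed and known.
\end{asu}

\begin{asu}
The vector $\Delta=\mu_1-\mu_2$ has at most $s$ nonzero entries, where $1\le s\le p$. The means are otherwise arbitrary and unknown.
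\end{asu}

These assumptions are in force throughout. For $0<\eps<1/2$, let $\nl(p,s,\eps)$ be the least $n$ for which some rule, allowed to depend on $x$, satisfies
\begin{equation}\label{goal}
W(\hat\delta)\le W_{OPT}+\eps\quad\text{for all designs and means satisfying A1--A3.}
\end{equation}
Let $\nb(p,s,\eps)$ be the least $n$ for which a rule that does not depend on $x$ satisfies \eqref{goal}. The two problems differ only in the knowledge of the locations.

\subsection{Two upper bounds}

The following bounds are routine consequences of Vapnik--Chervonenkis theory. They are the benchmarks for the next section.

\begin{thm}\label{th:bench}
For an absolute constant $C$,
\[
\nl(p,s,\eps)\le C\eps^{-2}s\log(ep/s),\qquad \nb(p,s,\eps)\le C\eps^{-2}p .
\]
\end{thm}

The first bound has the order familiar from sparse problems with independent features. The second uses neither sparsity nor the spatial model.

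\section{Classification without the locations}\label{sec:blind}

\subsection{When the locations are needed}

For $2\nu+d\ge3$, put $\gamma=2\nu+(d-3)/2$, which is positive, and define
\begin{equation}\label{Psi}
\Psi(s,p)=
\begin{cases}
p, & 4\nu+d>5,\\
p/\log(ep/s), & 4\nu+d=5,\\
s^{1-\gamma}p^{\gamma}, & 4\nu+d<5.
\end{cases}
\end{equation}

\begin{thm}\label{th:super}
Assume $2\nu+d>3$ and $0<\eps<1/2$. There are positive constants $s_0$ and $c$, depending only on $d,\nu,\tau/\sigma$ and $\eps$, such that the following holds whenever $s_0\le s\le p/s_0$.

There are means $\mu_1,\mu_2$ satisfying A3, a set of $p$ sites, and a family of orderings of that set, for which
\begin{itemize}
\item[(1)] $W_{OPT}\le\eps$ for every ordering in the family;
\item[(2)] if $n\le c\Psi(s,p)$, every blind rule has $W(\hat\delta)\ge\frac12-\eps$ on average over the family.
\end{itemize}
Moreover, $\nb(p,s,\eps)\ge c\Psi(s,p)$.
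\end{thm}

The orderings differ only by exchanging sites within pairs, and the two sites of a pair are at distance $O(r\sqrt{s/p})$. The lower bound therefore also applies to rules that know each location up to an error of that size.

The design is easy to describe. The sites without signal form two close parallel slices. The difference of the two slice averages estimates the average normal derivative of the noise. That derivative is also the main source of noise in a contrast between the signal sites, so subtracting it exposes the signal. To do this, a rule must know which site of each pair lies in which slice. Each image carries information of order at most $1/\Psi$ about any one of these choices.

Theorems \ref{th:bench} and \ref{th:super}, together with monotonicity in $s$, determine the blind sample size for the smoother models.

\begin{corollary}\label{cor:sharp}
Assume $4\nu+d\ge5$ and fix $0<\eps<1/2$. For all large $p$ and all $s$ between a sufficiently large constant and $p$,
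\begin{itemize}
\item[(1)] $cp\le\nb(p,s,\eps)\le Cp$ if $4\nu+d>5$;
\item[(2)] $cp/\log(ep/s)\le\nb(p,s,\eps)\le Cp$ if $4\nu+d=5$.
\end{itemize}
All constants depend only on $d,\nu,\tau/\sigma$ and $\eps$.
\end{corollary}

At the boundary $2\nu+d=3$, the variance of the averaged normal derivative diverges logarithmically. A gap remains when the signal has enough sites to span many scales.

\begin{thm}\label{th:crit}
Assume $d=2$ and $\nu=1/2$. For every $0<\alpha<1$ and $b>0$ there is $\eps>0$ such that, for all large $p$,
\[
\nb(p,\lfloor p^\alpha\rfloor,\eps)\ge p^{(1+\alpha)/2-b}.
\]
\end{thm}

\subsection{When the locations are not needed}

For $A\subset\{1,\dots,p\}$ write $C(A)=\Delta_A^T\Sigma_{AA}^{-1}\Delta_A$. The best rule that reads only the features in $A$ has error $\Phi(-\sqrt{C(A)}/2)$.

\begin{thm}\label{th:sub}
Assume $d=2$ and $\nu<1/2$. There is a constant $C$, depending only on $\nu$ and $\tau/\sigma$, such that for all $p$, $s$ and $0<\eps<1/2$:
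\begin{itemize}
\item[(1)] for every design and every $\Delta$ satisfying A3, some set $A$ with $|A|\le e^{C/\eps}s$ has $C(A)\ge(1-\eps)C_p$;
\item[(2)] $\nb(p,s,\eps)\le e^{C/\eps}s\log(ep/s)$.
\end{itemize}
\end{thm}

In this regime a sparse mean difference yields a nearly optimal discriminant direction with the same order of sparsity. The four theorems together give the dichotomy.

\begin{corollary}\label{cor:dich}
Let $s=\lfloor p^\alpha\rfloor$ with $0<\alpha<1$. Then $\nb(p,s,\eps)=O(s\log p)$ for every fixed $\eps$ if and only if $2\nu+d<3$. If $2\nu+d\ge3$, there are $\eps,c>0$ such that $\nb(p,s,\eps)\ge p^c\,\nl(p,s,\eps)$ for all large $p$.
\end{corollary}

\section{Application to imaging models}\label{sec:app}

Table \ref{tab} lists the results for $d=2$ and $d=3$. The simulations in \cite{LZM} use the planar exponential covariance with a nugget, which lies exactly on the boundary of Corollary \ref{cor:dich}. The Alzheimer's disease analysis there uses the exponential covariance with a nugget in three dimensions. For that model and a large fixed $s$, the locations reduce the worst case sample size from at least $cp/\log p$ to $O(\log p)$.

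\begin{table}[ht]
\centering
\caption{Training sample size without locations. With locations, $O(s\log(ep/s))$ suffices in every row. The last four rows assume $s_0\le s\le p/s_0$.}\label{tab}
\medskip
\begin{tabular}{ll}
\hline
Model & $\nb$\\
\hline
$d=2$, $\nu<1/2$ & $O(s\log(ep/s))$\\
$d=2$, $\nu=1/2$ & at least $p^{-b}\sqrt{sp}$ \ ($s=\lfloor p^\alpha\rfloor$, small $\eps$)\\
$d=2$, $1/2<\nu<3/4$ & at least $c\,s^{3/2-2\nu}p^{2\nu-1/2}$\\
$d=3$, $\nu<1/2$ & at least $c\,s^{1-2\nu}p^{2\nu}$\\
$d=2$, $\nu=3/4$; \ $d=3$, $\nu=1/2$ & between $cp/\log(ep/s)$ and $Cp$\\
$d=2$, $\nu>3/4$; \ $d=3$, $\nu>1/2$ & of exact order $p$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and discussion}\label{sec:disc}

In the minimax sense, the expectation of \cite{LZM} about location information is correct for every Mat\'ern model with a positive nugget and $d\ge2$, apart from planar fields rougher than the exponential one. For $4\nu+d\ge5$ the gain is as large as it could be, up to a logarithm: without locations, a sparse problem needs about as many images as an unstructured one.

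Two questions remain. First, when $2\nu+d\ge3$ and $4\nu+d<5$, our only upper bound on $\nb$ is $O(p)$, so we have not shown that the exponent $\gamma$ is sharp. Second, our upper bounds use empirical risk minimization. They concern sample size and not computing time, and they say nothing about the particular algorithm of \cite{LZM}.

\section*{Remarks on the assumptions}

\noindent\textbf{Remarks on A1.} The lower bounds are worst case statements, and we do not claim a gap on every design. In our examples the spacing tends to zero relative to the range. After rescaling, the sites have unit separation and the range grows with $p$, so the largest eigenvalue of $\Sigma$ is unbounded. For $d=3$ and suitable values of $p$ and $s$, the examples can be taken inside a cubic voxel grid. In the notation of Section \ref{sec:pl}, it suffices that $\rho L_0$ and $L/L_0$ be integers.

\medskip
\noindent\textbf{Remarks on A2.} The positive nugget is used in the proofs of Theorems \ref{th:super}--\ref{th:sub}. Treating the parameters as known only strengthens the lower bounds. The rule in Theorem \ref{th:sub} uses them only to choose the number of features.

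\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textbf{\Large Supplementary Material}\end{center}

By rescaling the sites and the data, we take $\sigma=r=1$. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $d$, $\nu$ and $\tau$ unless stated otherwise.

\section{Proofs for the benchmark bounds}

\begin{lemma}\label{lem:vc}
Let $\mathcal H$ be the class of half-spaces $\{y:\beta^Ty>b\}$ with $\beta$ in a union of $J$ linear subspaces, each of dimension at most $k$, where $k\ge1$. A minimizer $\hat\delta$ of the training error over $\mathcal H$ satisfies
\[
W(\hat\delta)\le\inf_{\mathcal H}W+C\sqrt{(k+\log J)/n}
\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}
Each subspace gives a class of VC dimension at most $k+1$. If $\mathcal H$ shatters $v\ge k+1$ points, Sauer's lemma gives $2^v\le J\{ev/(k+1)\}^{k+1}$, so $v\le C(k+\log J)$. Over a class of VC dimension $v$, the expected largest deviation of empirical from true probabilities is at most $C\sqrt{v/n}$ \cite[Theorem 8.3.23]{Ver}. Apply this to each of the two training samples.
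\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:bench}}]
If $x$ is known, so is $\Sigma$. The Bayes direction then lies in one of the $\binom ps\le(ep/s)^s$ known subspaces $\Sigma^{-1}\R^S$ with $|S|=s$, and Lemma \ref{lem:vc} gives the first bound. For the second, use the single subspace $\R^p$.
\end{proof}

\section{Proofs for the lower bounds}\label{sec:pl}

The first lemma is a hypercube argument in the manner of Assouad \cite{Ass}. The classification error is not a sum over coordinates, so we first use the nugget to smooth the classifier.

\begin{lemma}\label{lem:flip}
Let $\Gamma$ be a covariance matrix indexed by a disjoint union $I_0\cup I$, with all eigenvalues at least $T>0$. Let $\Delta$ be supported on $I_0$ and $a$ on $I$, and put
\[
\lambda^2=(\Delta+a)^T\Gamma^{-1}(\Delta+a),\qquad
\iota=\max_{j\in I}\Big\{T^{-2}\sum_{k\ne j}\Gamma_{jk}^2+T^{-1}a_j^2\Big\}.
\]
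Let $\xi$ be uniform on $\{\pm1\}^I$, and let $D$ be diagonal with entries $\xi_j$ on $I$ and $1$ on $I_0$. Suppose that, given $\xi$, the classes are $N(\Delta,D\Gamma D)$ and $N(0,D\Gamma D)$. Then every possibly randomized rule that is not given $\xi$ has average error at least
\[
\Phi(-\lambda/2)-C|a|\sqrt{n\iota/T},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the training data, and let $f(\mathcal T,z)\in[0,1]$ be the probability of assigning $z$ to the first class. Let $Z\sim N(0,\Gamma)$ be independent of $(\xi,\mathcal T)$. For $0\le t\le1$ set
\[
H(t)=\E f\{\mathcal T,D(\Delta+ta+Z)\}.
\]
Since $D\Delta=\Delta$, the average error is $\frac12-\frac12\{H(0)-\E f(\mathcal T,DZ)\}$. The total variation distance between $N(\Delta+a,\Gamma)$ and $N(0,\Gamma)$ is $1-2\Phi(-\lambda/2)$. Conditioning on $(\xi,\mathcal T)$ shows that this number bounds $H(1)-\E f(\mathcal T,DZ)$. Hence the average error is at least $\Phi(-\lambda/2)-\frac12\sup_t|H'(t)|$.

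Write $Z=Z^\circ+Z'$ with independent $Z'\sim N(0,\frac T2\mathrm{Id})$ and $Z^\circ\sim N(0,\Gamma-\frac T2\mathrm{Id})$. The law of $DZ'$ does not depend on $\xi$. Therefore $H(t)=\E\tilde f(\mathcal T,z_t)$, where
\[
z_t=D(\Delta+ta+Z^\circ),\qquad \tilde f(\mathcal T,z)=\E_{Z'}f(\mathcal T,z+Z').
\]
Differentiating the Gaussian density gives $|\nabla_z\tilde f|\le\sqrt{2/T}$. Put $\pi_j=\E(\xi_j\mid\mathcal T,z_t)$. Then
\begin{equation}\label{Hprime}
|H'(t)|=\Big|\E\sum_{j\in I}a_j\pi_j\,\partial_j\tilde f(\mathcal T,z_t)\Big|
\le\sqrt{2/T}\,\Big(\sum_{j\in I}a_j^2\,\E\pi_j^2\Big)^{1/2}.
\end{equation}

By Jensen's inequality, $\E\pi_j^2$ can only increase if we also condition on the other signs $\xi_{-j}$. Fix these signs, and let $P_\pm$ be the densities of $(\mathcal T,z_t)$ when $\xi_j=\pm1$. The mean square of the posterior mean of $\xi_j$ is then
\[
\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int(\sqrt{P_+}-\sqrt{P_-})^2\le \mathrm{KL}(P_+,P_-).
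\]
For Gaussian laws $N(m_i,\Gamma_i)$, $i=1,2$, the sum of the two Kullback--Leibler divergences is
\[
\tfrac12\operatorname{tr}\{\Gamma_1^{-1}(\Gamma_1-\Gamma_2)\Gamma_2^{-1}(\Gamma_1-\Gamma_2)\}
+\tfrac12(m_1-m_2)^T(\Gamma_1^{-1}+\Gamma_2^{-1})(m_1-m_2).
\]
If all eigenvalues are at least $T/2$, this is at most $2\|\Gamma_1-\Gamma_2\|_F^2/T^2+2|m_1-m_2|^2/T$.

Given $\xi$, the pair $(\mathcal T,z_t)$ consists of $2n+1$ independent Gaussian vectors. Flipping $\xi_j$ changes each covariance by a matrix of squared Frobenius norm $8\sum_{k\ne j}\Gamma_{jk}^2$. The only mean that changes is that of $z_t$, and it moves by at most $2|a_j|$. Thus $\E\pi_j^2\le16(2n+1)\iota$, and \eqref{Hprime} completes the proof.
\end{proof}

\subsection*{The design}

The Mat\'ern correlation is a scale mixture of Gaussian kernels:
\[
K(z)=\frac{4^{-\nu}}{\Gamma(\nu)}\int_0^\infty e^{-t|z|^2}\,t^{-\nu-1}e^{-1/(4t)}\,dt .
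\]
For $0<\ell\le1$, let $Y(z)$ be the noise at the site $\ell z$, multiplied by $\ell^{-\nu}$. At lag $z$ its covariance is $\int e^{-t|z|^2}g(t)\,dt+T1\{z=0\}$, where
\[
g(t)=\frac{4^{-\nu}}{\Gamma(\nu)}\,t^{-\nu-1}e^{-\ell^2/(4t)},\qquad T=\tau^2\ell^{-2\nu}.
\]
If $4\nu+d>5$, we always take $\ell=1$ and put $\kappa=\min(\nu,7/8)$, so that $4\kappa+d>5$. Otherwise $\nu\le3/4$; we put $\kappa=\nu$ and choose $\ell$ to obtain any desired $T\ge\tau^2$. In both cases $0<\kappa<1$ and, uniformly in the permitted $\ell$,
\begin{equation}\label{gb}
t^{-\nu-1}1\{t\ge1\}\lesssim g(t)\lesssim t^{-\kappa-1}.
\end{equation}

Write $z=(u,y)\in\R^{d-1}\times\R$ and $\mathcal G_L=\{1/L,2/L,\dots,1\}^{d-1}$. Let $L$ be the largest integer with $N:=L^{d-1}\le p/4$. Choose $0<\rho\le1/2$ and an integer $L_0$ such that $N_0:=L_0^{d-1}$ satisfies $2N_0\le s$ and $4N_0\le N$. When $4\nu+d\le5$, we always take the largest $L_0$ with $2N_0\le s$. Put
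\[
h=\rho\sqrt{N_0/N}\le\rho/2,\qquad M=N_0\rho^2/T=Nh^2/T .
\]
The sites are
\begin{itemize}
\item the \emph{signal pairs} $(u,\pm\rho)$, $u\in\mathcal G_{L_0}$, indexed by $I_0$;
\item the \emph{null pairs} $(u,\pm h)$, $u\in\mathcal G_L$, indexed by $I$;
\item further points of the hyperplane $y=0$, to make a total of $p$.
\end{itemize}
The family of orderings is obtained by exchanging the two sites of null pair $j$ when $\xi_j=-1$.

For each pair $(u_j,\pm y_j)$ pass to the orthonormal coordinates $\{Y(u_j,y_j)\pm Y(u_j,-y_j)\}/\sqrt2$. Let $O$ be the vector of differences and $\Gamma$ its covariance. All eigenvalues of $\Gamma$ are at least $T$. By reflection symmetry, the sums and the values on $y=0$ are independent of $O$. An exchange leaves them unchanged and reverses the sign of one entry of $O$. We take $\mu_2=0$ and let $\mu_1$ affect only the differences of the signal pairs. The sums and the values on $y=0$ then act only as external randomization, and we are in the setting of Lemma \ref{lem:flip}.

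Let $U(u,y)=\{Y(u,y)-Y(u,-y)\}/(2y)$. The nugget contributes $T/(2y^2)$ to its variance. Apart from this term, $\Cov\{U(u,y),U(u',y')\}$ equals
\[
q_{y,y'}(u-u')=\int_0^\infty e^{-t|u-u'|^2}b_t(y,y')g(t)\,dt,\qquad
b_t(y,y')=e^{-t(y^2+y'^2)}\frac{\sinh(2tyy')}{yy'} .
\]
We have $\sinh v\ge v$, and also $b_t=e^{-t(y-y')^2}(1-e^{-4tyy'})/(2yy')$. Hence, for $0<y,y'\le\rho$,
\begin{equation}\label{bb}
2te^{-2t\rho^2}\le b_t(y,y')\le e^{-t(y-y')^2}\min\{2t,\,1/(2yy')\}.
\end{equation}

Let $\bar U_0$ be the average of $U(u,\rho)$ over $\mathcal G_{L_0}$, and let $\bar U$ be the average of $U(u,h)$ over $\mathcal G_L$. Let $R$ be their correlation. Restricting the integral to $1\le t\le2$ shows that $\Var\bar U_0\gtrsim1$. For $\lambda>0$ define
\[
\Delta+a=\lambda\,\Cov(O,\bar U_0)/(\Var\bar U_0)^{1/2},
\]
where $\Delta$ is the part on $I_0$ and $a$ is the part on $I$. We use this $\Delta$ as the mean difference. In the original coordinates it is supported on $2N_0\le s$ sites.

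\begin{lemma}\label{lem:design}
Assume $2\nu+d\ge3$. For every ordering in the family,
\[
W_{OPT}\le\Phi\Big(-\frac{\lambda}{2\sqrt{1-R^2}}\Big).
\]
Every blind rule has average error at least $\Phi(-\lambda/2)-C\rho^{-4}\sqrt{n/\Psi(s,p)}$, where $C$ depends only on $d,\nu,\tau,\lambda$ and $M$.
\end{lemma}

\begin{proof}
For any $\beta$, the class means of $\bar U_0-\beta\bar U$ differ by $\lambda(\Var\bar U_0)^{1/2}$. For the best $\beta$ its variance is $(1-R^2)\Var\bar U_0$. Hence $C_p\ge\lambda^2/(1-R^2)$, which is the first claim.

Since $\bar U_0$ is a linear function of $O$, we have $(\Delta+a)^T\Gamma^{-1}(\Delta+a)=\lambda^2$. It remains to bound $a$ and $\iota$. In this proof, constants may also depend on $\lambda$ and $M$. By \eqref{gb} and \eqref{bb},
\begin{align*}
0\le q_{\rho,h}(u)&\lesssim\int_0^\infty e^{-t\rho^2/4}t^{-\kappa}\,dt\lesssim\rho^{-2},\\
0\le q_{h,h}(u)&\lesssim\int_0^\infty\min\{t,(|u|+h)^{-2}\}\,t^{-\kappa-1}dt\lesssim(|u|+h)^{2\kappa-2}.
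\end{align*}
For $j\ne k$ we have $\Gamma_{jk}=2y_jy_k\,q_{y_j,y_k}(u_j-u_k)$. Recall that $h^2=MT/N$ and $\rho^2=MT/N_0$. For $j\in I$, the first bound gives
\[
\frac{a_j^2}{T}\lesssim\frac{\rho^{-4}}{N},\qquad
T^{-2}\sum_{k\in I_0}\Gamma_{jk}^2\lesssim\frac{\rho^{-4}}{N}.
\]
In particular $|a|/\sqrt T\lesssim\rho^{-2}$.

There are $O(i^{d-2})$ points of $\mathcal G_L$ at sup-distance $i/L$ from $u_j$. The second bound therefore gives
\[
T^{-2}\sum_{k\in I\setminus\{j\}}\Gamma_{jk}^2
\lesssim\frac1{N^2}\sum_{i=1}^{L}i^{d-2}(i/L+h)^{4\kappa-4}
\lesssim\frac1N\int_0^1(v+h)^{4\kappa+d-6}\,dv .
\]
In the three cases of \eqref{Psi}, the integral is $O(1)$, $O(\log(e/h))$ and $O(h^{-2(1-\gamma)})$, respectively. In the third case $0<\gamma<1$. Also $N\asymp p$, and $h\asymp\rho\sqrt{s/p}$ in the last two cases. Since $\Psi\le p$, we obtain $\iota\lesssim\rho^{-4}/\Psi(s,p)$. Now apply Lemma \ref{lem:flip}.
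\end{proof}

To estimate $R$, let $A_{L',L''}(t)$ be the average of $e^{-t|u-u'|^2}$ over $u\in\mathcal G_{L'}$ and $u'\in\mathcal G_{L''}$. Let $A(t)$ be the corresponding double integral over $[0,1]^{d-1}$. Both factor over the coordinates. A one-dimensional Gaussian kernel has total variation at most $2$ and integral $\sqrt{\pi/t}$. Comparing sums with integrals gives, for $L',L''\ge L_0$,
\begin{equation}\label{Ab}
|A_{L',L''}(t)-A(t)|\lesssim 1/L_0,\qquad
A_{L',L'}(t)\lesssim\min\{1,t^{-(d-1)/2}\}+(L')^{-(d-1)}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{th:super}}]
Here $2\kappa+d>3$. We have
\[
\Var(\bar U_0-\bar U)=\frac1M+\int_0^\infty\big\{A_{L_0,L_0}b_t(\rho,\rho)+A_{L,L}b_t(h,h)-2A_{L_0,L}b_t(\rho,h)\big\}g(t)\,dt .
\]
Fix $t_0\ge1$. For $t\le t_0$, \eqref{bb} and \eqref{Ab} bound the braces by $C(t/L_0+t^2\rho^2)$. For $t>t_0$ we drop the negative term. The other two terms are at most $C\{t^{(3-d)/2}+1/(MT)\}$. Using \eqref{gb}, $T\ge\tau^2$ and $\Var\bar U_0\gtrsim1$, we get
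\begin{equation}\label{R}
1-R^2\le\frac{\Var(\bar U_0-\bar U)}{\Var\bar U_0}\lesssim t_0^2\Big(\frac1{L_0}+\rho^2\Big)+t_0^{-(2\kappa+d-3)/2}+\frac1M .
\end{equation}

Choose $\lambda>0$ with $\Phi(-\lambda/2)\ge\frac12-\frac\eps2$. Then choose $\zeta>0$ with $\Phi\{-\lambda/(2\sqrt\zeta)\}\le\eps$. By \eqref{R}, we can fix $t_0$, then $\rho$, and then $L_*$ and $M_*$, so that $1-R^2\le\zeta$ whenever $L_0\ge L_*$ and $M\ge M_*$.

If $4\nu+d>5$, take for $L_0$ a constant so large that $L_0\ge L_*$ and $M=N_0\rho^2/\tau^2\ge M_*$. If $4\nu+d\le5$, then $L_0$ is determined by $s$, and we take $T=N_0\rho^2/M_*$, so that $M=M_*$. In both cases, the requirements $L_0\ge L_*$, $T\ge\tau^2$, $2N_0\le s$ and $4N_0\le N$ hold for $s_0\le s\le p/s_0$ once $s_0$ is large. Moreover, $\rho$, $\lambda$ and $M$ do not depend on $s$ or $p$. Lemma \ref{lem:design} now gives (1) and (2).

For the last claim, apply (1) and (2) with a tolerance $\eps'\le\eps$ such that $\frac12-2\eps'>\eps$.
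\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:crit}}]
Now $\kappa=\gamma=1/2$, $N=L$ and $N_0=L_0$. Put $\eta=\min(\alpha/3,b/9)$ and take
\[
\rho=p^{-\eta},\qquad T=N_0\rho^2,\qquad \lambda=1 .
\]
Then $M=1$. For large $p$ we have $T\ge\tau^2$, $4N_0\le N$, $L\rho\ge1$ and $h\ge1/p$. By \eqref{gb}--\eqref{Ab},
\[
\Var\bar U\lesssim1+\int_0^\infty\Big\{\min(1,t^{-1/2})+\frac1N\Big\}\min(t,h^{-2})\,t^{-3/2}dt
\lesssim\log\frac1h+\frac1{Nh}\lesssim\log\frac1h,
\]
since $Nh\ge Nh^2\ge\tau^2$. In the same way, $\Var\bar U_0\lesssim\log(1/\rho)$.

For $1\le t\le\rho^{-2}$, each point of $[0,1]$ has at least $\lfloor Lt^{-1/2}\rfloor\ge Lt^{-1/2}/2$ points of $\mathcal G_L$ within distance $t^{-1/2}$. So $A_{L_0,L}(t)\gtrsim t^{-1/2}$ in this range, and
\[
\Cov(\bar U_0,\bar U)\gtrsim\int_1^{\rho^{-2}}t^{-1/2}\cdot t\cdot t^{-3/2}\,dt=2\log(1/\rho).
\]
Thus $R^2\gtrsim\log(1/\rho)/\log(1/h)\ge\eta$. By Lemma \ref{lem:design}, $W_{OPT}\le\Phi(-1/2)-2\eps$ for some $\eps>0$ that does not depend on $p$.

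Finally, $\Psi\asymp p^{(1+\alpha)/2}$. If $n\le p^{(1+\alpha)/2-b}$, the same lemma shows that every blind rule has average error at least $\Phi(-1/2)-Cp^{4\eta-b/2}$. The last term tends to zero, so \eqref{goal} fails for large $p$.
\end{proof}

\section{Proofs for rough planar fields}

Here $d=2$ and $0<\nu<1/2$. The reproducing kernel Hilbert space of $K$ is the Sobolev space $H^{1+\nu}(\R^2)$, whose elements are continuous. Its squared norm $\|F\|^2$ is a constant multiple of $\int(1+|\omega|^2)^{1+\nu}|\hat F(\omega)|^2d\omega$.

The next lemma is the main estimate. Its proof uses affine approximation on dyadic squares, as in \cite{Dor}. Recall that $\nabla F=0$ almost everywhere on $\{F=0\}$; the integrands below are taken to be zero there.

\begin{lemma}\label{lem:log}
For every $F\in H^{1+\nu}(\R^2)$,
\[
B(F):=\iint\frac{|\nabla F(y)|^2\,\log_+^2\{|F(z)|/|F(y)|\}}{|z-y|^{2+2\nu}}\,dz\,dy\lesssim\|F\|^2 .
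\]
\end{lemma}

\begin{proof}
Let $Q$ range over all dyadic squares. Write $\ell_Q$ for the side, $z_Q$ for the center and $3Q$ for the concentric square of side $3\ell_Q$. Put $M_Q=\sup_{3Q}|F|$. Splitting the integral according to $\ell_Q/2<|z-y|\le\ell_Q$ and $y\in Q$ gives
\[
B(F)\lesssim\sum_Q\ell_Q^{-2\nu}B_Q,\qquad B_Q=\int_Q|\nabla F|^2\log^2(M_Q/|F|).
\]
Define
\[
w_Q^2=\ell_Q^{\nu}\iint_{3Q\times3Q}\frac{|\nabla F(z)-\nabla F(y)|^2}{|z-y|^{2+\nu}}\,dz\,dy .
\]
A given pair $(z,y)$ occurs only for $\ell_Q\gtrsim|z-y|$, and for boundedly many squares of each size. Hence
\begin{equation}\label{w}
\sum_Q\ell_Q^{-2\nu}w_Q^2\lesssim\iint\frac{|\nabla F(z)-\nabla F(y)|^2}{|z-y|^{2+2\nu}}\,dz\,dy\lesssim\|F\|^2 .
\end{equation}
Let $P_Q$ be the affine function with the same mean and mean gradient as $F$ on $3Q$. The Poincar\'e inequalities and the planar embedding $H^{1+\nu/2}\subset L^\infty$ give, by scaling,
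\begin{equation}\label{P}
\sup_{3Q}|F-P_Q|+\|\nabla F-\nabla P_Q\|_{L^2(3Q)}\lesssim w_Q .
\end{equation}

For an affine function $P$ put
\[
e_Q(P)=\frac{a^2}{a+b},\qquad a=\ell_Q|\nabla P|,\quad b=|P(z_Q)|,
\]
with $e_Q(P)=0$ if $a=0$. Both partial derivatives of $a^2/(a+b)$ are bounded by $1$ in absolute value. Therefore
\begin{equation}\label{Lip}
|e_Q(P)-e_Q(P')|\lesssim\sup_Q|P-P'| .
\end{equation}
Write $e_Q=e_Q(P_Q)$. In view of \eqref{w}, the lemma follows from the next two steps.

\medskip
\noindent\emph{Step 1: $B_Q\lesssim e_Q^2+w_Q^2$.} All three quantities are scale invariant, so let $\ell_Q=1$. Let $a,b$ correspond to $P_Q$, and put $o=a+w_Q$. If $o=0$, then $F$ is constant on $3Q$ and $B_Q=0$, so assume $o>0$. By \eqref{P}, $\|\nabla F\|_{L^2(3Q)}\lesssim o$, and $|F-P_Q(z_Q)|\le C_0o$ on $3Q$ for some constant $C_0\ge1$.

Suppose $b\ge2C_0o$. Then $\log(M_Q/|F|)\lesssim o/b$ on $Q$, and so
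\[
B_Q\lesssim o^4/b^2\lesssim a^4/b^2+w_Q^4/b^2\lesssim e_Q^2+w_Q^2 .
\]

Suppose instead $b<2C_0o$. Then $M_Q\lesssim o$. Also $o\lesssim e_Q+w_Q$, because either $a\le w_Q$, or $b\lesssim a$ and hence $e_Q\gtrsim a$. By homogeneity take $o=1$; we must show $B_Q\lesssim1$.

Fix a smooth $\chi$ with $1_Q\le\chi\le1_{2Q}$. Let $V_t$ be a mollification of $\nabla F$ at radius $t\le1/2$. Then
\[
\|\nabla F-V_t\|_{L^2(2Q)}\lesssim t^{\nu/2},\qquad \|\operatorname{div}(\chi V_t)\|_{L^1}\lesssim1/t .
\]
For $0<v\le1$ let $F_v=\max\{-v,\min(F,v)\}$. Integration by parts gives
\[
\int\chi|\nabla F|^21\{|F|<v\}
=\int\chi(\nabla F-V_t)\cdot\nabla F_v-\int F_v\operatorname{div}(\chi V_t)
\lesssim t^{\nu/2}+v/t .
\]
With $t=\sqrt v/2$ the right side is $O(v^{\nu/4})$. Summing over $v=2^{-j}$ gives $B_Q\lesssim1+\sum_{j\ge1}j^22^{-j\nu/4}\lesssim1$.

\medskip
\noindent\emph{Step 2: $\sum_Q\ell_Q^{-2\nu}e_Q^2\lesssim\|F\|^2$.} Let $Q'$ range over the $4^k$ dyadic subsquares of $Q$ of side $2^{-k}\ell_Q$. We claim that, for every affine $P$ and an absolute constant $C_1$,
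\begin{equation}\label{contr}
\sum_{Q'}e_{Q'}(P)^2\le C_12^{-k}e_Q(P)^2 .
\end{equation}
If $b\ge2a$, then $|P(z_{Q'})|\ge b/2$. So $e_{Q'}(P)\le3\cdot4^{-k}e_Q(P)$, and \eqref{contr} follows.

If $b<2a$, then $e_Q(P)\ge a/3$. Put $a'=2^{-k}a$, so that $e_{Q'}(P)=a'/\{1+|P(z_{Q'})|/a'\}$. Arrange the subsquares in $2^k$ rows, in the coordinate direction in which $P$ varies faster. Along each row the values $P(z_{Q'})$ form an arithmetic progression with step at least $a'/\sqrt2$. Each row therefore contributes $O(a'^2)$ to the sum, and \eqref{contr} follows again.

For dyadic $\ell$ put
\[
E_\ell=\ell^{-2\nu}\sum_{\ell_Q=\ell}e_Q^2,\qquad S_\ell=\ell^{-2\nu}\sum_{\ell_Q=\ell}w_Q^2 .
\]
By \eqref{P} and \eqref{Lip}, $e_{Q'}\le e_{Q'}(P_Q)+C(w_Q+w_{Q'})$. Together with \eqref{contr}, this yields
\[
E_{2^{-k}\ell}\le2C_12^{k(2\nu-1)}E_\ell+C(k)\,(S_\ell+S_{2^{-k}\ell}).
\]
Since $\nu<1/2$, we can fix $k$ so that the first coefficient is at most $1/2$.

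We also have $e_Q\le\ell_Q|\nabla P_Q|\lesssim\|\nabla F\|_{L^2(3Q)}$, so $E_\ell\lesssim\ell^{-2\nu}\|F\|^2$. Thus $\sum_{\ell\ge\ell_0}E_\ell$ is finite for every $\ell_0>0$. Summing the recursion over $\ell\ge\ell_0$ and using \eqref{w} gives
\[
\sum_{\ell\ge\ell_0}E_\ell\le\sum_{\ell\ge2^{-k}\ell_0}E_\ell\le\tfrac12\sum_{\ell\ge\ell_0}E_\ell+C\|F\|^2 .
\]
Let $\ell_0\to0$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $F\in H^{1+\nu}(\R^2)$, $v>0$ and $\Lambda>1$. There is $G\in H^{1+\nu}(\R^2)$ such that
\[
|G|\le|F|,\qquad G=0\ \text{on }\{|F|\le v\},\qquad|G-F|\le\Lambda v,\qquad
\|G\|\le\Big(1+\frac{C}{\log\Lambda}\Big)\|F\|,
\]
where $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}
Let $m(t)=\min\{1,\log_+(|t|/v)/\log\Lambda\}$ and $\psi(t)=\int_0^tm$, and put $G=\psi(F)$. The first three properties are immediate.

For the norm we use the identity
\[
(1+|\omega|^2)^\nu=1+\frac{\nu}{\Gamma(1-\nu)}\int_0^\infty(1-e^{-t|\omega|^2})e^{-t}t^{-1-\nu}dt .
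\]
It shows that, up to a fixed factor, $\|F\|^2=\mathcal E(F)+\mathcal E(\nabla F)$, where
\[
\mathcal E(f)=\int|f|^2+\iint|f(z)-f(y)|^2J(z-y)\,dz\,dy .
\]
Here $J$ is a mixture of heat kernels, and $0\le J(z)\lesssim|z|^{-2-2\nu}$.

Since $\psi$ is $1$-Lipschitz and $\psi(0)=0$, we have $\mathcal E(G)\le\mathcal E(F)$. Next, $\nabla G=m(F)\nabla F$, so $|\nabla G|\le|\nabla F|$. When $|F(y)|\le|F(z)|$,
\[
|\nabla G(z)-\nabla G(y)|\le|\nabla F(z)-\nabla F(y)|+\frac{|\nabla F(y)|}{\log\Lambda}\log\frac{|F(z)|}{|F(y)|},
\]
and the other case is symmetric. Minkowski's inequality gives $\|G\|\le\|F\|+CB(F)^{1/2}/\log\Lambda$. Now apply Lemma \ref{lem:log}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:sub}}]
(1) We may assume $\Delta\ne0$. Let $S$ be its support. We use the kernel ridge regression identity
\begin{equation}\label{krr}
C(A)=\min_F\Big[\|F\|^2+\tau^{-2}\sum_{j\in A}\{\Delta_j-F(x_j)\}^2\Big],
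\end{equation}
in which the minimizer is $F_A=\sum_{j\in A}(\Sigma_{AA}^{-1}\Delta_A)_jK(\cdot-x_j)$. Let $Y\sim N(0,\Sigma)$. If $S\subset A$ and $j\notin A$, the block inversion formula gives
\[
C(A\cup\{j\})-C(A)=\frac{F_A(x_j)^2}{\Var(Y_j\mid Y_A)}\ge\frac{F_A(x_j)^2}{1+\tau^2}.
\]

Put $\eta=\eps/4$. Choose $\Lambda=e^{C/\eta}$ with the constant of Lemma \ref{lem:trunc}, and set
\[
v=\eta\tau\sqrt{C_p/s}\,/\Lambda .
\]
Start from $A=S$. As long as some $j\notin A$ has $|F_A(x_j)|>v$, add it to $A$. Since $C(A)\le C_p$, this stops with
\[
|A|\le s+(1+\tau^2)C_p/v^2=\{1+(1+\tau^{-2})\Lambda^2\eta^{-2}\}\,s .
\]
This is at most $e^{C'/\eps}s$ for a constant $C'$ depending only on $\nu$ and $\tau$.

Apply Lemma \ref{lem:trunc} to the final $F_A$. The resulting $G$ has $\|G\|\le(1+\eta)\|F_A\|$ and vanishes at every site outside $A$. It satisfies $|G|\le|F_A|$ at the sites of $A\setminus S$, and $|G-F_A|\le\Lambda v$ at the sites of $S$. Use $G$ in \eqref{krr} for the full set of sites. The triangle inequality gives
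\[
\sqrt{C_p}\le(1+\eta)\sqrt{C(A)}+\Lambda v\sqrt s/\tau=(1+\eta)\sqrt{C(A)}+\eta\sqrt{C_p}.
\]
Hence $C(A)\ge(1-2\eta)^2C_p\ge(1-\eps)C_p$.

(2) For $0<q\le1$ and $t\ge0$ we have $\Phi(-qt)-\Phi(-t)\le(1/q-1)/4$. Let $k=\min(p,\lfloor e^{C'/\eps}s\rfloor)$. By (1), some half-space rule that reads at most $k$ features has error at most $W_{OPT}+\eps/2$. Apply Lemma \ref{lem:vc} to the $\binom pk$ coordinate subspaces of dimension $k$. These subspaces do not depend on the design, so the resulting rule is blind. It satisfies \eqref{goal} once $n\ge C\eps^{-2}k\log(ep/k)$. Since $s\le k\le e^{C'/\eps}s$, the claim follows after enlarging the constant.
\end{proof}

\end{document}
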